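# One Gaussian per Step: Sharp, Dimension-Free Expressiveness of GMFlow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based flow models replace many network evaluations with the closed-form velocity field of a Gaussian mixture (GM). Their existing expressiveness guarantee uses $N\cdot C$ components to approximate an $N$-step trajectory in $\mathbb R^C$. We show that the right number is exactly $N$, in every dimension. For any prescribed shared variance, $N$ components match any $N$-step trajectory with zero error. With $N-1$ components even approximation can fail, including on exact probability flow trajectories. We then remove the dependence on $N$ for smooth trajectories. On any compact time interval in $(0,1)$, the rollout of a $K$-component policy can follow a trajectory of Hölder smoothness $\beta>1$ with state error $O(K^{-\beta})$ and velocity error $O(K^{1-\beta})$. The constants do not depend on $C$, and no better dimension-free rates are possible.

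## 1 Introduction

Flow matching models (Lipman et al., 2023) generate samples by integrating an ODE whose velocity is an expensive neural network. To lower this cost, $\pi$-Flow (Chen et al., 2025b) trains a student that outputs a cheap *policy*, which then supplies the velocities for many integration substeps. Its main policy is the GMFlow velocity field (Chen et al., 2025a), defined by $K$ Gaussians with a shared variance. Since $K$ sets the size of the student's output layer, it is important to know how large $K$ must be.

Theorem 1 of Chen et al. (2025b) states that $K=N\cdot C$ components approximate any $N$ prescribed velocities in $\mathbb R^C$, at prescribed states and distinct times, to arbitrary accuracy. Its proof spends one component on each scalar constraint. ArcFlow (Yang et al., 2026) later obtained exact interpolation with $N$ modes by changing the policy to one that ignores the current state. This leaves open whether the factor $C$ is the price of a state-dependent, probabilistic policy.

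We show that it is not. Each component has a $C$-dimensional mean, so it has enough parameters to absorb a whole vector constraint. The difficulty is that the means also enter the posterior weights, which are nonlinear and must stay nonnegative. We resolve this by placing the means on concentric spheres with well-separated radii. The radii then decide at which time each component acts, and the directions remain free to fit the velocities. The same separation lets us join many small mixtures into one policy that follows a smooth trajectory at all times.

Our contributions are the following:

- We reduce the component count from $N\cdot C$ to $N$, replace approximation by equality, allow any prescribed variance, and bound the means explicitly.
- We prove that $N$ is optimal for every dimension and every time grid. For almost every choice of velocities, it is optimal within a factor $1+1/C$.
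- We determine the optimal dimension-free rates at which GMFlow rollouts approximate Hölder-smooth trajectories.

## 2 Preliminaries

This section fixes the notation and rewrites the GMFlow velocity in convenient coordinates. Throughout, $|\cdot|$ is the Euclidean norm and $e\in\mathbb R^C$ is a fixed unit vector.

Let $x_t=\alpha_t x_0+t\epsilon$, where $\alpha_t=1-t$, $x_0\sim p$, and $\epsilon\sim\mathcal N(0,I)$ is independent of $x_0$. The probability flow ODE is

$$
\dot x_t=\pi_p(x_t,t),\qquad \pi_p(x,t):=\frac{x-\mathbb E[x_0\mid x_t=x]}{t},\qquad t\in(0,1].\tag{1}
$$

A *$K$-component GM* is a distribution $p=\sum_{k=1}^K A_k\,\mathcal N(\mu_k,s^2I)$ on $\mathbb R^C$, with $A_k>0$ and $s\ge0$. Means may coincide, so smaller mixtures are included. We call $\pi_p$ its *policy*, and an exact solution of Eq. (1) a *rollout*.

As in the theorem of Chen et al. (2025b), the GM describes $p(x_0)$. Conditioning it on a source state gives another $K$-component GM with a shared variance, which is the form that a $\pi$-Flow student predicts.

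**Reduced coordinates.** Put

$$
\omega_t=\sqrt{t^2+s^2\alpha_t^2},\qquad \lambda_t=\frac{\alpha_t}{\omega_t},\qquad
F(z,\lambda)=\frac{\sum_k A_k\,\mu_k\exp(-|z-\lambda\mu_k|^2/2)}{\sum_k A_k\exp(-|z-\lambda\mu_k|^2/2)}.\tag{2}
$$

The weights in $F$ need not be normalized. The function $\lambda_t$ is strictly decreasing, and

$$
\pi_p(x,t)=\frac{(t-s^2\alpha_t)\,x-t\,F(x/\omega_t,\lambda_t)}{\omega_t^2}.\tag{3}
$$

We use three standard properties, derived together with Eq. (3) in §E.

- **(P1)** A curve $x_t$ is a rollout if and only if $z(\lambda_t):=x_t/\omega_t$ solves $z'=F(z,\lambda)$.
- **(P2)** For $\lambda\ge0$, the map $F(\cdot,\lambda)$ is $\lambda\max_k|\mu_k|^2$-Lipschitz. It is also monotone: $(z-\tilde z)\cdot(F(z,\lambda)-F(\tilde z,\lambda))\ge0$.
- **(P3)** Adding a vector $v$ to every mean turns a solution $z(\lambda)$ into the solution $z(\lambda)+\lambda v$.

## 3 Exact Matching of $N$-Step Trajectories

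An *$N$-step trajectory* consists of times $0<t_1<\dots<t_N\le1$ and arbitrary vectors $x_{t_n},\dot x_{t_n}\in\mathbb R^C$.

### 3.1 Sufficiency of $N$ Components

Given $s\ge0$, define the reduced data

$$
\zeta_n=\lambda_{t_n}^2,\qquad \nu_n=\frac{\alpha_{t_n}x_{t_n}}{\omega_{t_n}^2},\qquad
m_n=\frac{(t_n-s^2\alpha_{t_n})x_{t_n}-\omega_{t_n}^2\dot x_{t_n}}{t_n}.\tag{4}
$$

For $N\ge2$, set

$$
M=\max_n|m_n|,\qquad \delta=\min_{n<N}(\zeta_n-\zeta_{n+1})>0,\qquad V=\max_{n<N}\frac{|\nu_n-\nu_{n+1}|}{\zeta_n-\zeta_{n+1}}.
$$

We prove the following theorem in §A.

**Theorem 1** ($N$ components match any $N$-step trajectory exactly)**.** For every $N,C\ge1$, every $N$-step trajectory in $\mathbb R^C$ and every $s\ge0$, there is an $N$-component GM $p$ with variance $s^2$ such that

$$
\pi_p(x_{t_n},t_n)=\dot x_{t_n}\qquad(n=1,\dots,N).
$$

For $N\ge2$, its means can be chosen with $|\mu_k|\le 2M+(N-1)\big(2V+\sqrt{8/\delta}\big)$.

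For example, with $C=16$ and $N=32$, the guarantee drops from 512 components to 32. Exactness also removes error accumulation. If the data come from $N$ Euler steps of any teacher, then by induction the same Euler steps of the policy reproduce every teacher state, including the final sample.

### 3.2 Necessity of $N$ Components

For a given $N$-step trajectory, let

$$
\mathrm{err}_K=\inf_p\ \max_n|\pi_p(x_{t_n},t_n)-\dot x_{t_n}|,
$$

where the infimum is over all $K$-component GMs, with all variances $s^2\ge0$. The next theorem is proved in §B.

**Theorem 2** (Fewer components fail, even approximately)**.** Fix $C\ge1$, $N\ge2$ and times $0<t_1<\dots<t_N\le 1$.

- **(a)** If $x_{t_n}=0$ and $\dot x_{t_n}=(-1)^ne$, then $\mathrm{err}_{N-1}\ge1$.
- **(b)** Some finitely supported data distribution has an exact probability flow trajectory whose states and velocities at these times satisfy $\mathrm{err}_{N-1}>0$.
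- **(c)** Fix any states $x_{t_n}$. If $K<NC/(C+1)$, then $\mathrm{err}_K>0$ for Lebesgue-almost every $(\dot x_{t_1},\dots,\dot x_{t_N})$.

Thus $N$ is the least number that can replace $N\cdot C$ in the theorem of Chen et al. (2025b). Part (b) shows that restricting to ideal teachers does not lower it. When $C\ge N$, we have $N-1<NC/(C+1)$, so by part (c) almost every choice of velocities needs all $N$ components.

## 4 Optimal Rates for Smooth Trajectories

Chen et al. (2025b) use far fewer components than substeps and attribute this to the smoothness of teacher trajectories. In this section, we quantify what smoothness provides. We measure error along the policy's own rollout, so the bounds include accumulated error.

Fix $0<t_{\rm dst}<t_{\rm src}<1$, $\beta>1$ and $B>0$, and let $\ell=\lceil\beta\rceil-1$. The class $\mathcal H^\beta_C(B)$ consists of curves $x:[t_{\rm dst},t_{\rm src}]\to\mathbb R^C$ whose derivatives of orders $0,\dots,\ell$ have norm at most $B$, and whose $\ell$-th derivative is $(\beta-\ell)$-Hölder with constant $B$. Given a GM, let $\hat x_t$ be its rollout from $\hat x_{t_{\rm src}}=x_{t_{\rm src}}$.

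**Approximation.** The proof of the next theorem, in §C, assigns a bounded number of components to each short time interval and separates the intervals by radius.

**Theorem 3** ($K$ components follow a $\beta$-smooth trajectory to order $K^{-\beta}$)**.** Fix $s\ge0$. There is a constant $c_1=c_1(\beta,B,s,t_{\rm dst},t_{\rm src})$ with the following property. For all $C,K\ge1$ and all $x\in\mathcal H^\beta_C(B)$, some $K$-component GM with variance $s^2$ satisfies

$$
\sup_t|\hat x_t-x_t|\le c_1K^{-\beta},\qquad \sup_t|\pi_p(\hat x_t,t)-\dot x_t|\le c_1K^{1-\beta},
$$

and $\max_k|\mu_k|\le c_1K^{3/2}$.

**Optimality.** Neither rate can be improved by a bound that is uniform in $C$, as we show in §D.

**Theorem 4** (Both rates are sharp)**.** There is a constant $c_2=c_2(\beta,B,t_{\rm dst},t_{\rm src})>0$ such that the following hold for every $K\ge1$.

- **(a)** If $C=1$, some $x\in\mathcal H^\beta_C(B)$ has $\sup_t|\hat x_t-x_t|\ge c_2K^{-\beta}$ for every $K$-component GM.
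- **(b)** If $C\ge2K$, some $x\in\mathcal H^\beta_C(B)$ has both $\sup_t|\hat x_t-x_t|\ge c_2K^{-\beta}$ and $\sup_t|\pi_p(\hat x_t,t)-\dot x_t|\ge c_2K^{1-\beta}$ for every $K$-component GM.

Hence, in the worst case over curves and dimensions, state accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/\beta})$ components.

## 5 Related Work

The closest result is the $N\cdot C$ bound of Chen et al. (2025b), which is, to our knowledge, the best previous bound for GMFlow policies. We borrow their reformulation of velocity matching as a system of moment equations. They solve it by convex separation and the Richter–Tchakaloff theorem, whereas we use a fixed point on separated spheres.

Other guarantees concern different policies. ArcFlow (Yang et al., 2026, Theorem 1) interpolates $N$ velocities by a sum of $N$ exponentials in time with free vector coefficients, and Zhao et al. (2026) study the rank of this interpolation problem. Once the rates are fixed, that problem is linear and unconstrained. Theorem 1 attains the same count for a state-dependent posterior mean. Ma et al. (2024) determine how many components are needed to approximate a Gaussian mixture *density*. Their local moment matching is similar in spirit to our local construction, but our target is an arbitrary curve, with no mixing distribution given.

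Several of our tools are classical. Lemma 1 uses the standard normalization of Monge matrices (see Burkard et al., 1996), and is related to the fact that large adjacent cross-ratios force total positivity (Craven & Csordas, 1998). Joining local approximants through nonnegative weights is the partition-of-unity idea (Melenk & Babuška, 1996). The lower bounds use zero counting for exponential sums (Pólya & Szegő, 1976), o-minimal dimension theory (Wilkie, 1996; van den Dries, 1998), and a standard width argument (Pinkus, 1985).

## 6 Conclusion

A GMFlow policy needs exactly one component per step in the worst case, whatever the dimension. For $\beta$-smooth trajectories, its optimal dimension-free rollout error is of order $K^{-\beta}$.

These results concern representation. The constructed policies can have large means and be sensitive to perturbations, and we make no claim that training finds them. Theorems 1 and 2 include $t=1$, but Theorem 3 requires $t_{\rm src}<1$. Extending it to $t_{\rm src}=1$, and proving matching lower rates for each fixed $C\ge2$, are left open.

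## A Proof of Theorem 1

We first write the constraints as moment equations. We then show that separated radii make their coefficient matrix close to the identity after scaling. Finally, we solve the equations with Brouwer's theorem: a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

### A.1 Moment Equations

By Eqs. (2)–(4), it suffices to find means $\mu_k$ and weights $A_k\ge0$, not all zero, such that

$$
\sum_{k=1}^N A_k\exp\!\Big(\nu_n\cdot\mu_k-\tfrac12\zeta_n|\mu_k|^2\Big)(\mu_k-m_n)=0\qquad(n=1,\dots,N).\tag{5}
$$

Indeed, we can then discard zero weights, normalize, and split a component into identical copies to restore the count $N$. For $N=1$, take $\mu_1=m_1$. From now on, $N\ge2$.

### A.2 Diagonal Scaling

**Lemma 1.** Suppose that $L\in\mathbb R^{N\times N}$ satisfies

$$
L_{n+1,k+1}-L_{n+1,k}-L_{n,k+1}+L_{nk}\ge4\qquad(n,k<N).\tag{6}
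$$

Then there are numbers $f_n,g_k$, depending continuously on $L$, such that $E_{nk}:=\exp(L_{nk}+f_n+g_k)$ satisfies $E_{nn}=1$ and $\sum_{k\ne n}E_{nk}\le1/3$ for every $n$.

*Proof.* Put $\tilde L_{nk}=L_{nk}+2(n-k)^2$. By Eq. (6), $\tilde L_{n,k+1}-\tilde L_{nk}$ is nondecreasing in $n$. Define

$$
g_1=0,\qquad g_{k+1}=g_k-(\tilde L_{k,k+1}-\tilde L_{kk}),\qquad f_n=-\tilde L_{nn}-g_n.
$$

For fixed $n$, the increment of $\tilde L_{nk}+g_k$ from $k$ to $k+1$ is

$$
(\tilde L_{n,k+1}-\tilde L_{nk})-(\tilde L_{k,k+1}-\tilde L_{kk}).
$$

This is nonnegative for $k<n$ and nonpositive for $k\ge n$. Hence $\tilde L_{nk}+f_n+g_k\le0$, with equality at $k=n$. It follows that $E_{nn}=1$ and $E_{nk}\le\exp(-2(n-k)^2)$. Each off-diagonal row sum is therefore at most $2\sum_{j\ge1}\exp(-2j)<1/3$. ∎

### A.3 Separated Radii

Set $\Delta=2V+\sqrt{8/\delta}$ and $R_k=2M+(k-1)\Delta$. Consider the compact convex set

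$$
\mathcal X=\big\{(a_k,\mu_k)_{k=1}^N:\ a_1=1,\ \ 0\le a_k\le1,\ \ |\mu_k|\le R_k\big\}.
$$

At a point of $\mathcal X$, put $r_1=|\mu_1|$ and $r_k=R_k$ for $k\ge2$, and define

$$
L_{nk}=\nu_n\cdot\mu_k-\tfrac12\zeta_nr_k^2.
$$

We have $|\mu_k|\le r_k$ and $r_{k+1}-r_k\ge\Delta$. The left side of Eq. (6) is thus

$$
\begin{aligned}
&(\nu_{n+1}-\nu_n)\cdot(\mu_{k+1}-\mu_k)+\tfrac12(\zeta_n-\zeta_{n+1})(r_{k+1}^2-r_k^2)\\
&\qquad\ge(\zeta_n-\zeta_{n+1})(r_{k+1}+r_k)\Big(\frac{r_{k+1}-r_k}{2}-V\Big)
\ \ge\ \delta\sqrt{8/\delta}\sqrt{2/\delta}=4.
\end{aligned}
$$

Lemma 1 gives a strictly diagonally dominant, hence invertible, matrix $E$ that varies continuously on $\mathcal X$.

### A.4 The Fixed Point

Define $v_1,\dots,v_N\in\mathbb R^C$ as the solution of the linear system

$$
\sum_kE_{nk}v_k=\Big(\sum_kE_{nk}a_k\Big)m_n\qquad(n=1,\dots,N).\tag{7}
$$

These vectors are continuous on $\mathcal X$. Lemma 1 gives $\max_k|v_k|\le\frac43M+\frac13\max_k|v_k|$, so $|v_k|\le2M\le R_k$.

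Let $\Pi_k$ be the nearest-point projection onto the closed ball of radius $R_k$ about the origin. Define a map by $a_1\mapsto1$, $\mu_1\mapsto v_1$, and

$$
a_k\mapsto |v_k|/R_k,\qquad \mu_k\mapsto\Pi_k(\mu_k+v_k)\qquad(k\ge2).
$$

It is continuous and sends $\mathcal X$ into itself, so it has a fixed point. We claim that at this point

$$
v_k=a_k\mu_k\ \text{ for all }k,\qquad\text{and}\qquad |\mu_k|=r_k\ \text{ whenever }a_k>0.\tag{8}
$$

For $k=1$ this is immediate. If $k\ge2$ and $v_k=0$, then $a_k=0$. If $k\ge2$ and $v_k\ne0$, then $\Pi_k(\mu_k+v_k)=\mu_k$ forces $|\mu_k|=R_k$ and forces $v_k$ to be a positive multiple of $\mu_k$. That multiple is $|v_k|/R_k=a_k$. This proves the claim.

Substituting Eq. (8) into Eq. (7) gives $\sum_ka_kE_{nk}(\mu_k-m_n)=0$. After division by $\exp(f_n)$, this is Eq. (5) with $A_k=a_k\exp(g_k)$. Since $A_1>0$ and $|\mu_k|\le R_N$, Theorem 1 follows. ∎

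## B Proof of Theorem 2

Parts (a) and (b) follow from a bound on sign changes, and part (c) from a dimension count.

### B.1 Sign Changes at the Origin

A real exponential sum $\sum_{k=1}^Kb_k\exp(\gamma_k\zeta)$ that is not identically zero has at most $K-1$ real zeros, counted with multiplicity. This classical fact follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem.

**Lemma 2.** For a $K$-component GM, the function $t\mapsto e\cdot\pi_p(0,t)$ cannot take nonzero values of alternating sign at $K+1$ increasing times.

*Proof.* By Eq. (3), it is a strictly negative function times

$$
\sum_kA_k(e\cdot\mu_k)\exp(-\lambda_t^2|\mu_k|^2/2).
$$

This is an exponential sum in $\zeta=\lambda_t^2$, which is strictly monotone in $t$. Such an alternation would give it $K$ zeros without making it identically zero. ∎

Applying Lemma 2 with $K=N-1$ gives the following. If every $x_{t_n}=0$ and the numbers $e\cdot\dot x_{t_n}$ are nonzero and alternate in sign, then

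$$
\mathrm{err}_{N-1}\ge\min_n|e\cdot\dot x_{t_n}|.\tag{9}
$$

This proves part (a).

### B.2 An Exact Teacher Trajectory

We construct a one-dimensional example with $s=0$. Placing it on the line $\mathbb Re$ gives an example in $\mathbb R^C$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Choose $(b_1,\dots,b_N)\ne0$ such that

$$
G(\lambda)=\sum_{k=1}^Nb_k\big(\Phi(k\lambda)-\tfrac12\big)
$$

takes the same value at all $\lambda_{t_n}$. This is possible because there are only $N-1$ homogeneous linear constraints. Normalize so that $\sum_k|b_k|=1$, and put mass $A_k=|b_k|$ at $\mu_k=k\operatorname{sgn}b_k$, omitting zero masses.

The function $H(z,\lambda)=\sum_kA_k\Phi(z-\lambda\mu_k)$ is strictly increasing in $z$. Since $F=-\partial_\lambda H/\partial_zH$, it is constant along solutions of $z'=F$. Moreover, $H(0,\lambda)=\frac12-G(\lambda)$. Therefore the trajectory that passes through $0$ at time $t_N$ passes through $0$ at every $t_n$.

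Its velocity at $t_n$ is a negative multiple of $G'(\lambda_{t_n})$, where $G'(\lambda)=\sum_kb_kk\,\varphi(k\lambda)$. As a function of $\lambda^2$, this is a nonzero exponential sum with at most $N$ terms. By Rolle's theorem, it vanishes in each of the $N-1$ open intervals between consecutive $\zeta_n$. These are therefore all of its zeros, and they are simple. So the velocities at $t_1,\dots,t_N$ are nonzero and alternate in sign, and Eq. (9) proves part (b).

### B.3 Generic Velocities

The real field with exponentiation is o-minimal (Wilkie, 1996). In an o-minimal structure, neither taking the image under a definable map nor taking the closure increases the dimension of a definable set. Also, a definable subset of $\mathbb R^{NC}$ of dimension less than $NC$ is a finite union of lower-dimensional cells, and so has measure zero (van den Dries, 1998, Chapters 3–4).

By Eq. (3), the map from GM parameters to $(\pi_p(x_{t_n},t_n))_{n=1}^N$ is definable. Its domain has dimension $(K-1)+KC+1=K(C+1)<NC$. The closure of its image, which is exactly the set where $\mathrm{err}_K=0$, therefore has measure zero. This proves part (c). ∎

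## C Proof of Theorem 3

We replace the target by a spline and fit each polynomial piece with a bounded number of components. We then join these blocks into one mixture, and finally pass from a small ODE residual to an exact rollout.

Throughout this section, implicit constants and all $o(1)$ bounds depend only on $\beta,B,s,t_{\rm dst},t_{\rm src}$. In particular, they do not depend on $C$.

Let $J=[a,b]=[\lambda_{t_{\rm src}},\lambda_{t_{\rm dst}}]$, so that $a>0$, and let $z(\lambda_t)=x_t/\omega_t$. The change of time is a smooth diffeomorphism, and $\omega_t$ is smooth and positive. Hence $z$ satisfies the Hölder conditions of order $\beta$ on $J$ with a constant $O(1)$. By (P1), it suffices to find a mixture, with means of size $O(K^{3/2})$, and a solution of $\hat z'=F(\hat z,\lambda)$ such that

$$
\hat z(a)=z(a),\qquad |\hat z-z|\lesssim K^{-\beta},\qquad |\hat z'-z'|\lesssim K^{1-\beta}\quad\text{on }J.\tag{10}
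$$

Fix the constants

$$
\kappa=\min(\beta-1,1),\quad q=1+\Big\lceil\frac{2(\beta+6)}{\kappa}\Big\rceil,\quad d=\ell+2q-1,\quad \eta=\frac{\kappa}{4d},\quad Q=\Big\lceil\frac{\beta+5}{\eta}\Big\rceil.
$$

Let $n=\lfloor K/(2Q)\rfloor$. If $n$ is below any fixed threshold, taking all means equal to zero proves Eq. (10). We may therefore assume that $n$ is large. Put

$$
h=\frac{b-a}{n},\qquad a_j=a+jh,\qquad J_j=[a_j,a_{j+1}],\qquad R_*=h^{-1-\kappa/2}.
$$

Here $h\asymp1/K$ is small, $R_*\le h^{-3/2}$, and $o(1)$ refers to $h\to0$.

### C.1 Spline Approximation

Let $T_j$ be the Taylor polynomial of $z$ of degree $\ell$ at $a_j$. For $\lambda\in J$ with $|\lambda-a_j|\le h$, Taylor's theorem gives $|T_j-z|\lesssim h^\beta$ and $|T_j'-z'|\lesssim h^{\beta-1}$.

Thus $G_j(u):=(T_{j+1}-T_j)(a_j+hu)$ is $O(h^\beta)$ on $[0,1]$. Its coefficients are also $O(h^\beta)$, by equivalence of norms for scalar polynomials of degree at most $\ell$, applied in each unit direction.

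Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(u)\propto u^{q-1}(1-u)^{q-1}$. For $0\le j<n$, define a polynomial of degree at most $d$ by

$$
P_j(a_j+hu)=T_j(a_j+hu)+\chi(u)G_j(u).
$$

Since $u^q$ divides $\chi$, and both $h^2$ and $h^\beta$ are at most $h^{1+\kappa}$,

$$
P_j(a_j+hu)=z(a_j)+z'(a_j)hu+\sum_{i=2}^dp_{ji}u^i,\qquad |p_{ji}|\lesssim h^{1+\kappa}.\tag{11}
$$

At $\lambda=a_j+hu$ with $1\le j<n$, we have

$$
P_j-T_j=\chi(u)G_j(u),\qquad P_{j-1}-T_j=(\chi(1+u)-1)\,G_{j-1}(1+u).
$$

Both are divisible by $u^q$ and have coefficients $O(h^\beta)$. Since $\beta>1$, it follows that

$$
|P_j-P_{j-1}|+|P_j'-P_{j-1}'|\lesssim\big(|\lambda-a_j|/h\big)^{q-1}\qquad\text{for }|\lambda-a_j|\le h.\tag{12}
$$

Define $y=P_j$ on $J_j$. This curve is continuously differentiable, and

$$
y(a)=z(a),\qquad |y-z|\lesssim h^\beta,\qquad |y'-z'|\lesssim h^{\beta-1}.\tag{13}
$$

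### C.2 Local Mixtures

**Lemma 3.** For each $j$ and each $R\in[R_*,2R_*]$, there is a mixture of $2Q$ components, all with $|\mu|=R+O(1)$, whose field $F_j$ satisfies

$$
|F_j(P_j(\lambda),\lambda)-P_j'(\lambda)|\lesssim h^{\beta+3}\qquad\text{for }|\lambda-a_j|\le2h.
$$

*Proof.* Write $P=P_j$, $S=h^{-1+\eta}$ and $\lambda=a_j+w/S$. We allow complex $w$ with $|w|\le1$, extending dot products bilinearly. Substituting $u=wh^{-\eta}$ into Eq. (11) and using $\eta d=\kappa/4$ gives

$$
P(\lambda)=P(a_j)+P'(a_j)\frac wS+O(h^{1+3\kappa/4}),\qquad P'(\lambda)=P'(a_j)+O(h^{3\kappa/4}).\tag{14}
$$

*Centering.* Define

$$
\tau=\tfrac12\,e\cdot\Big(\frac{P(a_j)}{a_j}-P'(a_j)\Big),\qquad c=P'(a_j)+\tau e,\qquad g(\lambda)=\lambda P(\lambda)-\lambda^2c.
$$

Then $\tau$, $c$ and $g'(a_j)$ are $O(1)$, and the choice of $\tau$ gives $e\cdot g'(a_j)=0$. Since $\kappa\le1$ and $2\eta\le\kappa/4$, we have $S^{-2}\le h^{1+3\kappa/4}$. Hence

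$$
g(\lambda)-g(a_j)=g'(a_j)\frac wS+O(h^{1+3\kappa/4}).\tag{15}
$$

*Components.* The unknowns are vectors $U_1,\dots,U_Q\in\mathbb R^C$ with $|U_k|\le1/2$. Decompose them as $U_k=\theta_ke+U_k^\perp$ with $U_k^\perp\perp e$. For each $k$ and each sign, set

$$
\xi_{k\pm}=\pm\Big(R+\frac{kS}{R}\Big)e+U_k^\perp,\qquad \mu_{k\pm}=c+\xi_{k\pm},
$$

$$
A_{k\pm}=(1\pm\theta_k)\exp\big(|P(a_j)-a_j\mu_{k\pm}|^2/2\big)>0.
$$

Since $S\le R$, we have $|\mu_{k\pm}|=R+O(1)$ and $|\xi_{k\pm}|^2-R^2=2kS+O(1)$.

Expand the squares in Eq. (2) at the point $(P(\lambda),\lambda)$, for real $w$. Up to a common positive factor, component $(k,\pm)$ has weight $(1\pm\theta_k)\exp\Psi_{k\pm}(w)$, where

$$
\Psi_{k\pm}(w)=\big(g(\lambda)-g(a_j)\big)\cdot\xi_{k\pm}-\tfrac12(\lambda^2-a_j^2)\big(|\xi_{k\pm}|^2-R^2\big).
$$

By Eq. (15) and $e\cdot g'(a_j)=0$, the first term is $O(S^{-1}+Rh^{1+3\kappa/4})=o(1)$. The second is $-(2a_jw/S+w^2/S^2)(kS+O(1))$. Therefore

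$$
\Psi_{k\pm}(w)=-2a_jkw+o(1),\tag{16}
$$

uniformly in $U$ and in complex $|w|\le1$.

*The residual.* Let $\Lambda$ be the linear map that divides the $e$-component by $R$ and fixes $e^\perp$. By Eq. (14),

$$
\Lambda\big(\mu_{k\pm}-P'(\lambda)\big)=\pm e+U_k^\perp+o(1).
$$

Define

$$
H(w;U)=\frac12\sum_{k,\pm}(1\pm\theta_k)\exp\big(\Psi_{k\pm}(w)\big)\,\Lambda\big(\mu_{k\pm}-P'(\lambda)\big).
$$

This function is entire in $w$, real for real $w$, and jointly continuous in $(w,U)$. Since $\frac12\sum_\pm(1\pm\theta_k)(\pm e+U_k^\perp)=U_k$, we obtain, with the same uniformity,

$$
H(w;U)=\sum_{k=1}^Q\exp(-2a_jkw)\,U_k+o(1).\tag{17}
$$

*Cancelling $Q$ derivatives.* Let $\mathcal D(U)=(\partial_w^iH(0;U))_{i=0}^{Q-1}$. By Eq. (17) and Cauchy's estimates,

$$
\mathcal D(U)=WU+o(1),\qquad W_{ik}=(-2a_jk)^i.
$$

The matrix $W$ is a $Q\times Q$ Vandermonde matrix with distinct nodes. The entries of its inverse are bounded uniformly for $a_j\in[a,b]$, because $a>0$.

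The continuous map $U\mapsto U-W^{-1}\mathcal D(U)$ is thus $o(1)$ in the norm $\max_k|U_k|$. For small $h$, it sends $\{\max_k|U_k|\le1/2\}$ into itself. Brouwer's theorem gives a point $U$ with $\mathcal D(U)=0$.

For this $U$, the function $H$ is $O(1)$ on the unit disc and vanishes to order $Q$ at $0$. The maximum principle gives $|H(w;U)|\lesssim|w|^Q$. For real $|w|\le1$, Eq. (16) bounds the total weight $\sum_{k,\pm}(1\pm\theta_k)\exp\Psi_{k\pm}(w)$ below by a positive constant. Since $\|\Lambda^{-1}\|=R$,

$$
|F_j(P(\lambda),\lambda)-P'(\lambda)|\lesssim R|w|^Q.
$$

If $|\lambda-a_j|\le2h$, then $|w|\le2h^\eta\le1$. The right side is then $O(h^{-3/2+\eta Q})=O(h^{\beta+3})$. ∎

### C.3 Joining the Local Mixtures

For $0\le j<n$, let *block $j$* be the mixture from Lemma 3 with radius $R_j=(2-j/n)R_*$. Its total weight along the spline is

$$
Z_j(\lambda)=\sum_{k\in\text{block }j}A_k\exp\big(-|y(\lambda)-\lambda\mu_k|^2/2\big).
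$$

The derivative $(\log Z_j)'$ is a weighted average of the numbers $(y-\lambda\mu_k)\cdot(\mu_k-y')$. Each equals $-\lambda R_j^2+O(R_*)$, since $y$ and $y'$ are bounded. Moreover,

$$
R_{j-1}^2-R_j^2\ge 2R_*^2/n\asymp h^{-1-\kappa},\qquad R_*=o(h^{-1-\kappa}).
$$

Hence, for a constant $\gamma>0$ and all small $h$,

$$
\big(\log(Z_j/Z_{j-1})\big)'\ge\gamma h^{-1-\kappa}\qquad\text{on all of }J.\tag{18}
$$

Multiplying all weights of a block by one positive constant changes neither $F_j$ nor Eq. (18). Choose these constants successively so that $Z_j(a_j)=Z_{j-1}(a_j)$ for $1\le j<n$.

Now take the union of the blocks. It has $2Qn\le K$ components, and its means have size $O(R_*)=O(K^{3/2})$. Its field $F$ satisfies

$$
F(y,\lambda)-y'=\sum_j\frac{Z_j}{\sum_iZ_i}\big(F_j(y,\lambda)-y'\big).\tag{19}
$$

By (P2), $F$ and all $F_j$ are $O(h^{-3})$-Lipschitz in their first argument. Fix $\lambda\in J$ and consider two kinds of blocks.

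- **Near blocks**, with $\operatorname{dist}(\lambda,J_j)\le h^{1+\kappa/2}$. Here $|\lambda-a_j|\le2h$, and $\lambda$ lies in $J_j$ or in an adjacent interval. By Eq. (12),
$$
|y-P_j|+|y'-P_j'|\lesssim h^{\kappa(q-1)/2}\le h^{\beta+6}.
$$
Lemma 3 and the Lipschitz bound give $|F_j(y,\lambda)-y'|\lesssim h^{\beta+3}$.

- **Far blocks.** If $\lambda$ lies to the right of $J_j$, integrating Eq. (18) from $a_{j+1}$ gives $Z_j/Z_{j+1}\le\exp(-\gamma h^{-\kappa/2})$. If it lies to the left, the same bound holds for $Z_j/Z_{j-1}$. Since $|F_j-y'|\lesssim R_*$, the far blocks together contribute $O\big(nR_*\exp(-\gamma h^{-\kappa/2})\big)=O(h^{\beta+3})$ to Eq. (19).

We conclude that

$$
\varepsilon:=\sup_{\lambda\in J}|F(y(\lambda),\lambda)-y'(\lambda)|\lesssim h^{\beta+3}.\tag{20}
$$

### C.4 From a Small Residual to an Exact Rollout

The flow can amplify errors as $\lambda$ increases, so we first solve it in the opposite direction. Let $\tilde z$ solve $\tilde z'=F(\tilde z,\lambda)$ on $J$ with $\tilde z(b)=y(b)$, and put $\rho=\tilde z-y$. Monotonicity (P2) gives

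$$
\tfrac12(|\rho|^2)'=\rho\cdot\big(F(\tilde z,\lambda)-F(y,\lambda)\big)+\rho\cdot\big(F(y,\lambda)-y'\big)\ge-\varepsilon|\rho|.
$$

Thus $|\rho|'\ge-\varepsilon$ wherever $\rho\ne0$. Since $\rho(b)=0$, it follows that $|\rho|\le\varepsilon(b-a)\lesssim h^{\beta+3}$. The Lipschitz bound then gives $|\rho'|\lesssim h^{-3}|\rho|+\varepsilon\lesssim h^\beta$.

It remains to correct the starting point. Add $v=-\rho(a)/a=O(h^{\beta+3})$ to every mean. By (P3), $\hat z=\tilde z+\lambda v$ solves the ODE of the translated mixture, and $\hat z(a)=y(a)=z(a)$. Combining these bounds with Eq. (13) gives

$$
|\hat z-z|\lesssim h^\beta,\qquad |\hat z'-z'|\lesssim h^{\beta-1}.
$$

This is Eq. (10), and Theorem 3 follows. ∎

## D Proof of Theorem 4

Let $T=t_{\rm src}-t_{\rm dst}$. Both examples have the form

$$
x_t=b\,h^\beta f\big((t_{\rm src}-t)/h\big),\qquad 0<h\le1,
$$

where the derivatives of $f$ of orders $0,\dots,\ell+1$ are bounded in terms of $\beta$ alone. For $i\le\ell$, the $i$-th derivative of $x$ is $O(bh^{\beta-i})$. Also,

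$$
|x^{(\ell)}_t-x^{(\ell)}_{t'}|\lesssim b\,h^{\beta-\ell}\min\big(1,|t-t'|/h\big)\le b\,|t-t'|^{\beta-\ell}.
$$

Hence $x\in\mathcal H^\beta_C(B)$ for a small enough $b=b(\beta,B)>0$.

### D.1 One Dimension

Take $f(u)=\sin(\pi u)$ and $h=T/(K+2)$. Then $x$ takes the values $\pm bh^\beta$ alternately at $K+2$ times. Suppose that $\sup_t|\hat x_t-x_t|<bh^\beta$. Then $\hat x$ is nonzero and alternates in sign at those times.

Write $\pi_p(\hat x_t,t)=\pi_p(0,t)+r(t)\hat x_t$, where $r(t)=\int_0^1\partial_x\pi_p(u\hat x_t,t)\,du$ is continuous. With the positive integrating factor $w(t)=\exp\big(-\int_{t_{\rm dst}}^tr\big)$,

$$
\frac{d}{dt}\big(w(t)\hat x_t\big)=w(t)\,\pi_p(0,t).
$$

By the mean value theorem, $\pi_p(0,\cdot)$ takes nonzero values of alternating sign at $K+1$ increasing times. This contradicts Lemma 2 and proves part (a).

### D.2 High Dimension

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, and orthonormal vectors $e_1,\dots,e_{2K}$. Take

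$$
f(u)=\sum_{j=1}^{2K}\psi(u-j+1)\,e_j,\qquad h=\frac{T}{2K}.
$$

The summands have disjoint supports, so the derivative bounds for $f$ do not depend on $K$.

Let $\mathcal W$ be the span of the $K$ means. By Eq. (3), $\pi_p(\cdot,t)$ maps $\mathcal W$ into itself. Since $x_{t_{\rm src}}=0$, the rollout and its velocity stay in $\mathcal W$. On the other hand,

$$
\sum_{j=1}^{2K}\operatorname{dist}(e_j,\mathcal W)^2\ge2K-\dim\mathcal W\ge K,
$$

so some $e_j$ has distance at least $1/\sqrt2$ from $\mathcal W$. On the support of the $j$-th bump, the state error therefore reaches $bh^\beta\|\psi\|_\infty/\sqrt2$, and the velocity error reaches $bh^{\beta-1}\|\psi'\|_\infty/\sqrt2$. This proves part (b). ∎

## E Derivation of the Reduced Velocity

Eq. (3) is the closed-form GM velocity of Chen et al. (2025a; 2025b) in different coordinates. We include the calculation for completeness.

Given component $k$, we have $x_t\sim\mathcal N(\alpha_t\mu_k,\omega_t^2I)$. The posterior probability of this component is thus proportional to $A_k\exp(-|z-\lambda_t\mu_k|^2/2)$, where $z=x_t/\omega_t$. Gaussian conditioning gives

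$$
\mathbb E[x_0\mid x_t,k]=\frac{t^2\mu_k+s^2\alpha_tx_t}{\omega_t^2}.
$$

Averaging over $k$ and using $\omega_t^2-s^2\alpha_t=t(t-s^2\alpha_t)$ yields Eq. (3).

Direct differentiation gives $\dot\omega_t=(t-s^2\alpha_t)/\omega_t$ and $\dot\lambda_t=-t/\omega_t^3<0$. Hence Eq. (3) reads

$$
\pi_p(\omega_tz,t)=\dot\omega_t\,z+\omega_t\dot\lambda_t\,F(z,\lambda_t),
$$

and the chain rule gives (P1).

Differentiating Eq. (2) shows that $\nabla_zF$ is $\lambda$ times the covariance of the means under the posterior weights. This matrix is positive semidefinite with norm at most $\lambda\max_k|\mu_k|^2$, which gives (P2).

Finally, the substitution $(z,\mu_k)\mapsto(z+\lambda v,\mu_k+v)$ leaves every $z-\lambda\mu_k$ unchanged and adds $v$ to $F$, which gives (P3).
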